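# One-Way Functions and the Value of Complete Training Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to classify an example with missing attributes is to train a classifier specifically for its set of visible attributes. Complete training examples make this straightforward. We ask whether an efficient learner can do as well from *incomplete* training examples, when attributes are hidden independently and at the same rates in training and testing.

Assuming one-way functions secure against polynomial-size circuits, it cannot. We construct an efficiently evaluable class on $n$ attributes with only two classifiers per visible set. For any hiding rates bounded away from 0 and 1, there are samplable distributions on which one complete example yields negligible error, while no efficient learner using incomplete examples does noticeably better than guessing. Subexponentially secure one-way functions raise the lower bound to $2^{n^{\Omega(1)}}$. Conversely, without one-way functions, every efficient learner that works one visible set at a time can be matched from incomplete examples, on average over any samplable problem and for infinitely many sizes.

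## 1 Introduction

A physician who has only some of a patient's test results needs a rule for exactly those tests. Given an archive of complete records, such a rule can be found on demand: delete the other tests from the archive, and train on what remains. Schuurmans and Greiner (1997) call this the *classifier lattice* strategy, CL. Although there are $2^n$ sets of visible attributes, each prediction costs only one ordinary training run.

Real archives are themselves incomplete. Even when each attribute is hidden independently, a feasible sample will usually contain no record that covers the tests at hand. The learner must then transfer what it sees under some patterns to a pattern it has never seen.

Schuurmans and Greiner asked whether complete examples can give an exponential advantage under independent hiding. They measured efficiency by sample size and set computation aside. This paper studies their question for running time. We show that efficient pattern-by-pattern learning from complete examples has an average-case advantage over all efficient learning from incomplete examples, on some samplable problem, *if and only if* one-way functions exist.

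When the advantage exists, it can be extreme. In our class the learner has to find one bit per pattern, the labels are essentially noise-free, and one example with the right pattern reveals that bit. Yet polynomially many examples with random patterns are computationally useless. The class is constructed for this purpose. It rules out any efficient general-purpose replacement for CL, whether based on imputation, likelihood or anything else, but it does not settle the status of familiar classes such as halfspaces.

**Overview:** Section 2 defines the classifiers, and Section 3 gives the model and results. Section 4 develops the main tool, an encoding whose surviving bits disclose a secret function at a few unpredictable points and nowhere else. Sections 5 and 6 prove the separation and its converse.

**Related Work:** Pattern-specific classifiers have been studied empirically (Saar-Tsechansky and Provost, 2007) and statistically (Ayme et al., 2022). Rostamizadeh, Agarwal and Bartlett (2011) prove exponential regret bounds for adversarial patterns. Kou, Wang and Meka (2027) prove exponential sample bounds under independent erasures, but with *complete* test examples. Evidence of computational gaps is known for Gaussian estimation and clustering with missing data (Verchand et al., 2026; Even, 2026).

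A weaker separation follows easily from ideas of Decatur, Goldreich and Ron (1999): label examples by a pseudorandom function, and split its key among all the attributes. In that construction, learning remains hard from examples that share the test pattern, so CL fails too. The difficulty here is to make each fixed pattern easy while making transfer between patterns hard.

Our encoding is related to cryptography over one-way noisy channels (Garg et al., 2015; Agrawal et al., 2020; 2021). Making an erasure channel deliver exactly one of two messages is impossible with negligible error, and Agrawal et al. (2021) achieve inverse-polynomial error using ideal obfuscation. We instead deliver polynomially many of exponentially many messages, with negligible error and from one-way functions. Borrowed ingredients are credited where they are used.

## 2 Classifier lattices

A complete example is a pair $\langle x,c\rangle\in\{0,1\}^n\times\{0,1\}$. A *pattern* is a set $s$ of visible attributes. The *description* $x|_s\in\{0,1,*\}^n$ replaces each attribute outside $s$ by $*$. A *missing-data classifier* (MDC) maps descriptions to labels.

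A *lattice* specifies a class $\mathcal D_s$ of local classifiers for each pattern. It contains every MDC obtained by choosing one member from each $\mathcal D_s$. We need only a very simple case.

**Definition 1 (Sign lattice)** *For a fixed MDC $f$, the lattice $\mathcal D[f]$ consists of the classifiers $d(x|_s)=f(x|_s)\oplus b_s$, with one free bit $b_s$ for each pattern.*

Given one complete example $\langle x,c\rangle$, CL learns this class by setting $b_s=f(x|_s)\oplus c$. Each prediction then takes two evaluations of $f$.

## 3 Learning classifier lattices

### 3.1 Formal model

Under *independent blocking* with rates $p=(p_1,\dots,p_n)$, attribute $i$ is hidden with probability $p_i$, independently of everything else. All objects are indexed by a parameter $\kappa$, with $\kappa\le n\le\mathrm{poly}(\kappa)$. We take $\kappa$ sufficiently large throughout.

Rates are *admissible* if they all lie in $[1/\kappa,\,1-1/\kappa]$. This includes any rates bounded away from 0 and 1. We assume they are given to $\mathrm{poly}(\kappa)$ binary digits. Our construction uses them only through some integer thresholds, so real rates can also be handled by supplying those thresholds as advice.

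**Definition 2 (Samplable problem)** *A samplable problem consists of polynomial-time procedures for drawing a hidden parameter $\theta$, drawing complete examples from a distribution $P_\theta$, and drawing patterns independently of both.*

**Definition 3 (Predictors)** *A predictor is a possibly randomized circuit that receives training data and a test description, and outputs a label. Let $s$ be the test pattern.*

- *A* pattern-wise *predictor receives independent complete examples, all restricted to $s$.*
- *An* incomplete-data *predictor receives independent examples, each blocked with its own random pattern.*

*Error is averaged over $\theta$, the training data and the test example.*

CL is pattern-wise. The size of a predictor accounts for both learning and classification, and its predictions need not come from any particular class.

One-way functions are taken to be secure against polynomial-size circuits. They are *subexponentially secure* if, for some $\gamma>0$, circuits of size $2^{\kappa^\gamma}$ invert them with probability at most $2^{-\kappa^\gamma}$.

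### 3.2 Results

**Theorem 1** *Suppose one-way functions exist. There is a polynomial-time MDC $f$ on $n=\mathrm{poly}(\kappa)$ attributes such that, for all admissible rates, some problem (samplable given the rates) has the following properties.*

*(a) From one complete example, CL finds a member of $\mathcal D[f]$ with error $2^{-\Omega(\kappa)}$.*

*(b) From $m$ incomplete examples, a learner with unlimited time finds a member of $\mathcal D[f]$ with error $O(n/m)+2^{-\Omega(\kappa)}$.*

*(c) Every polynomial-size incomplete-data predictor has error at least $1/2-n^{-\omega(1)}$, even if it knows the rates.*

*If the one-way functions are subexponentially secure, then for some $\gamma'>0$ every incomplete-data predictor of size $2^{n^{\gamma'}}$ has error at least $1/2-2^{-n^{\gamma'}}$.*

The assumption cannot be removed.

**Theorem 2** *Suppose one-way functions do not exist. Take any samplable problem, any polynomial-size pattern-wise predictor $A$, and any inverse polynomial $\epsilon$. Some polynomial-size incomplete-data predictor has error at most $\mathrm{err}(A)+\epsilon$ for infinitely many $\kappa$.*

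Theorem 2 and Theorem 1 with all rates $1/2$ together give an equivalence.

**Corollary 3** *One-way functions exist if and only if there are a samplable problem with independent blocking, a polynomial-size pattern-wise predictor $A$, and an inverse polynomial $\epsilon$, such that every polynomial-size incomplete-data predictor has error above $\mathrm{err}(A)+\epsilon$ for all large $\kappa$.*

| | One complete example | $m$ incomplete examples |
|---|---|---|
| Unlimited time | negligible | $O(n/m)$ + negligible |
| Polynomial time | negligible | $1/2$ − negligible |

Figure 1: Error rates for the problem of Theorem 1

## 4 Encoding against a blocker

One-way functions yield a pseudorandom function $F_K:\{0,1\}^{3\kappa}\to\{0,1\}$ with $\kappa$-bit keys (Håstad et al., 1999; Goldreich, Goldwasser and Micali, 1986). Let $\alpha(S)$ be the largest advantage of a size-$S$ oracle circuit in distinguishing $F_K$ from a random function. Then $\alpha(S)$ is negligible for polynomial $S$. Under subexponential security, $\alpha(2^{\kappa^\gamma})\le2^{-\kappa^\gamma}$ for some $\gamma>0$.

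For a $2\kappa$-bit tag $u$, let $\mathrm{pad}(K;u)$ be the string $F_K(u,0),F_K(u,1),\dots$ of whatever polynomial length is needed. Write $X\approx Y$ if every circuit of size $S$ distinguishes $X$ from $Y$ with advantage at most

$$\mathrm{poly}(\kappa)\,\alpha(\mathrm{poly}(S,\kappa))+2^{-\Omega(\kappa)}.$$

This relation survives $\mathrm{poly}(\kappa)$ successive replacements.

**Proposition 4 (Encoding)** *Let $\Psi(y,t)$ be a polynomial-time Boolean function of a $\mathrm{poly}(\kappa)$-bit secret $y$ and a point $t\in\{0,1\}^{2\kappa}$. There are a samplable public parameter $H$, a randomized polynomial-time encoder $\mathrm{Enc}(H,p,y)\in\{0,1\}^n$, and a polynomial-time MDC $f$, where $n$, $H$ and $f$ do not depend on $p$, with the following properties.*

*For admissible $p$, each pair $(H,s)$ determines a point $t(s)$, a set of points $U(s)$, and whether $s$ is "regular", so that:*

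*(i) The pattern is regular except with probability $2^{-\Omega(\kappa)}$ over $H$ and $s$. Regular patterns have $|U(s)|\le\mathrm{poly}(\kappa)$. For every $H$ and $t$, $\Pr_s[t\in U(s)]\le8\cdot2^{-\kappa}$.*

*(ii) For every $y$, we have $f(\mathrm{Enc}(H,p,y)|_s)=\Psi(y,t(s))$, except with probability $2^{-\Omega(\kappa)}$ over $H$, $s$ and the encoder's coins.*

*(iii) There is a polynomial-time simulator such that, for all $H$, $y$ and regular $s$,*

$$\mathrm{Enc}(H,p,y)|_s\ \approx\ \mathrm{Sim}\big(H,p,s,(\Psi(y,t))_{t\in U(s)}\big).$$

The points will be the leaves of an exponentially large forest. Every edge carries a lock that the pattern opens with probability about $1/2$. The reachable part of the forest is then a nearly critical branching process, which neither dies out nor grows large. One polynomial-size table per level lets the decoder move from a node to its children.

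### 4.1 Locks

We first turn erasures of bits into erasures of keys. Threshold sharing is used for a similar purpose by Agrawal et al. (2020; 2021).

A *lock* is a group of $B=\kappa^6$ attributes. Let $\tau$ be the expected number of them that are visible, rounded down. Draw $G\in\mathbb F_2^{B\times\tau}$ and $z\in\mathbb F_2^\tau$ uniformly, and give the attributes the values $Gz$. The lock's *key* is the first $\kappa$ bits of $z$.

The lock is *open* if at least $\tau+\kappa$ of its attributes are visible, and *shut* if at most $\tau-2\kappa$ are. It may be neither. Its state depends only on the pattern and the rates.

**Lemma 5** *A lock is open with probability at least $1/2-1/\kappa$, and shut with probability at least $1/2-1/\kappa$. For each fixed pattern, except with probability $2^{-\kappa}$ over $G$:*

- *if the lock is open, its key is efficiently computable from $G$ and the visible values;*
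- *if it is shut, the visible values are uniform and independent of its key.*

*Proof.* The number of visible attributes has variance at least $\kappa^5/2$. Both thresholds are within $2\kappa+1$ of its mean. By the Berry–Esseen theorem, both probabilities are $1/2\pm O(\kappa^{-3/2})$.

For an open lock, a union bound over kernel vectors shows that the visible rows have rank $\tau$, except with probability $2^\tau2^{-(\tau+\kappa)}$. Gaussian elimination then recovers $z$.

For a shut lock, restrict the visible rows to the last $\tau-\kappa$ columns. These rows are linearly independent except with probability $2^{\tau-2\kappa}2^{-(\tau-\kappa)}$. In that case the last $\tau-\kappa$ bits of $z$ make the visible values uniform, whatever the key is. ∎

### 4.2 A critical forest

The next construction is an efficiently searchable relative of Talagrand's (1996) random monotone formulas. Write $[M]=\{0,\dots,M-1\}$. Let $N$ be the least power of two with $N\ge\kappa^4$, and put $q=512N$ and $M=q^2$.

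Take $N$ complete binary trees of depth $\kappa$. Name a node by its root and its path, padded to $2\kappa$ bits. Each level $\ell=1,\dots,\kappa$ has its own $N$ locks, and all locks use disjoint attributes. The parameter $H$ consists of independently chosen hash functions of two kinds:

- $\lambda_1,\dots,\lambda_\kappa:\{0,1\}^{2\kappa}\to[N]$, each $2q$-wise independent;
- $h_1,\dots,h_\kappa:\{0,1\}^{2\kappa}\to[M]$, each pairwise independent.

Random polynomials over $\mathbb F_{2^{2\kappa}}$ with truncated outputs supply both kinds.

The edge into a level-$\ell$ node $v$ carries lock number $\lambda_\ell(v)$ of that level. Let $O_\ell$ be the set of level-$\ell$ nodes whose path from the root has only open locks. Let $U_\ell\supseteq O_\ell$ be the set whose path has no shut lock.

Call $s$ *regular* if $O_\kappa\ne\emptyset$ and, for every $\ell$, we have $|U_\ell|\le q$ and some $h_i$ is injective on $U_\ell$. Put $U(s)=U_\kappa$. Let $t(s)$ be the lexicographically first member of $O_\kappa$, or a fixed default if there is none.

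**Lemma 6** *These definitions satisfy Proposition 4(i).*

*Proof.* The states of different locks are independent. By Hoeffding's inequality, except with probability $e^{-\Omega(\kappa^2)}$, every level has at least a $1/2-2/\kappa$ fraction of open locks and at least that fraction of shut locks. Fix such a pattern.

Reveal $\lambda_1,\lambda_2,\dots$ in order. We maintain

$$(1-6/\kappa)^\ell N\le|O_\ell|\le|U_\ell|\le(1+6/\kappa)^\ell N.$$

For $\ell\le\kappa$, these bounds lie between $e^{-7}N$ and $e^6N<q$. If they hold at level $\ell$, then $U_\ell$ has at most $2q$ children, so these children receive independent uniform locks. By Hoeffding's inequality, except with probability $e^{-\Omega(N/\kappa^2)}$:

- at least a $1/2-3/\kappa$ fraction of the children of $O_\ell$ receive open locks;
- at most a $1/2+3/\kappa$ fraction of the children of $U_\ell$ receive locks that are not shut.

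This gives the bounds at level $\ell+1$.

Each $h_i$ is independent of $U_\ell$ and has a collision on it with probability at most $\binom q2/M<1/2$. All $\kappa$ functions therefore fail with probability at most $2^{-\kappa}$. A union bound over levels proves regularity.

Finally, for any fixed $H$, the path to a fixed leaf carries $\kappa$ distinct locks. None is shut with probability at most $(1/2+1/\kappa)^\kappa\le e^22^{-\kappa}$. ∎

### 4.3 Tables

An *address* is a vector $j\in[M]^r$, where $r=3\kappa$. A set of addresses is *separated* if there is a coordinate on which all its members differ. Such a set has at most $M$ members.

A *table* has one cell for each tuple $(T,i,v,v')$, where $T$ is a set of three coordinates, $i$ is a coordinate, $v\in[M]^T$ and $v'\in[M]$. Address $j$ *reads* the cells $(T,i,j_T,j_i)$, for all $T$ and $i$.

The following lemma is a form of bounded-collusion functional encryption (Gorbunov, Vaikuntanathan and Wee, 2012; Ananth and Vaikuntanathan, 2019). It uses the version of Yao's (1986) garbled circuits due to Beaver, Micali and Rogaway (1990). Like Ananth and Vaikuntanathan, we share key material among garblings. We give a full proof because we need the *number* of cells to be independent of the circuit.

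**Lemma 7** *Let $\Phi(y,j)$ be a public circuit of size $\mathrm{poly}(\kappa)$. Given $y$, a table can be filled in randomized polynomial time so that:*

*(a) for every address $j$, the value $\Phi(y,j)$ is efficiently computable from the cells that $j$ reads;*

*(b) for every fixed $y$ and separated set $J$, the cells read by members of $J$ are jointly $\approx$ the output of an efficient simulator given only $J$ and $(\Phi(y,j))_{j\in J}$.*

*Proof.* Assume that $\Phi$ consists of NAND gates.

*Garbling.* For each coordinate $i$ and each $v\in[M]$, draw an independent *packet*. It contains, for every wire $e$, a uniform bit $\pi_e^{i,v}$ and two uniform keys $K_{e,0}^{i,v},K_{e,1}^{i,v}$. An address $j$ selects one packet per coordinate, and so defines

$$\pi_e=\bigoplus_i\pi_e^{i,j_i},\qquad L_e(b)=\big(b,K_{e,b}^{1,j_1},\dots,K_{e,b}^{r,j_r}\big).$$

Let $z_e$ be the value of wire $e$ on input $(y,j)$. The string $\Gamma(j)$ has three parts:

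1. For each input wire $e$, the label $L_e(z_e\oplus\pi_e)$.
2. For each gate $g$ with inputs $e,e'$ and output $o$, and each $b,b'\in\{0,1\}$, the row
$$L_o\big(\pi_o\oplus\mathrm{NAND}(b\oplus\pi_e,\,b'\oplus\pi_{e'})\big)\oplus\bigoplus_i\Big[\mathrm{pad}(K^{i,j_i}_{e,b};g,1,b')\oplus\mathrm{pad}(K^{i,j_i}_{e',b'};g,2,b)\Big].$$
3. For each output wire $o$ of the circuit, the bit $\pi_o$.

Put $b_e=z_e\oplus\pi_e$, and call $L_e(b_e)$ the *active* label of $e$. The active labels of a gate's inputs decrypt row $(b_e,b_{e'})$, which holds the active label of its output. Thus $\Phi(y,j)$ is efficiently computable from $\Gamma(j)$.

*Filling the table.* Fix $y$ and the packets. The selected packet bits, their pad bits, and the bits of $j$ are each determined by one coordinate of $j$. Every bit of $\Gamma(j)$ is a polynomial of degree at most three in these quantities over $\mathbb F_2$. Indeed, the argument of $L_o$ has degree two, and selecting a key with it adds one. Expanding and grouping the monomials gives, in polynomial time,

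$$\Gamma(j)=\bigoplus_{|T|=3}\Gamma_T(j_T).$$

For each $(T,v)$, choose uniform strings $\rho_{T,i}(v)$ subject to $\bigoplus_i\rho_{T,i}(v)=\Gamma_T(v)$. For each $(i,v')$, choose uniform strings $\mu_{T,i}(v')$ subject to $\bigoplus_T\mu_{T,i}(v')=0$. Cell $(T,i,v,v')$ stores

$$\rho_{T,i}(v)\oplus\mu_{T,i}(v').$$

The cells read by $j$ sum to $\Gamma(j)$. This proves (a).

*Simulating the cells from the garblings.* Let coordinate $i^*$ separate $J$. The strings $\rho_{T,i}$ and $\mu_{T,i}$ with $i\ne i^*$ are independent of $y$ and the packets, so they can be sampled directly. For each $j\in J$, the masks $\mu_{T,i^*}(j_{i^*})$ occur in no cell read by another member of $J$. The remaining cells read by $j$ are therefore uniform subject to all its cells summing to $\Gamma(j)$, independently for different $j$. Hence the cells can be simulated exactly from $(\Gamma(j))_{j\in J}$.

*Simulating the garblings.* Sample and fix all packets with $i\ne i^*$. Each $j\in J$ has its own independent packet at $i^*$, so we can treat the addresses one at a time. The bits $b_e$ are uniform, mutually independent, and independent of the keys.

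Call $K^{i^*,j_{i^*}}_{e,1-b_e}$ the *idle* key of wire $e$. Besides generating pads, it can occur only inside the three inactive rows of the gate that produces $e$.

Process the wires in topological order, replacing the pads of each idle key by uniform strings. When we reach $e$, its producing gate, if any, has had both inputs processed. Each inactive row of that gate contains a uniform pad used nowhere else, so those rows are uniform and independent of their contents. The idle key of $e$ is thus used only to generate pads, and the security of $F$ justifies the replacement.

At the end, $\Gamma(j)$ consists of active input labels, active rows, uniform inactive rows, and the bits $\pi_o=b_o\oplus z_o$. All of these can be generated from uniform bits $b_e$, the keys, and the output $\Phi(y,j)$. This proves (b). ∎

### 4.4 Proof of Proposition 4

We chain the tables so that each releases keys for the next, as Döttling and Garg (2017), among others, do with garbled circuits.

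**Encoder:** Give node $u$ the address

$$j(u)=(h_1(u),\dots,h_\kappa(u),u_1,\dots,u_{2\kappa}).$$

Fill all the locks afresh. There is one table for each level $\ell=0,\dots,\kappa$. Draw a fresh $\kappa$-bit key for every cell of every table. The *ticket* of a level-$\ell$ node $u$ is the list of keys of the cells that $j(u)$ reads in table $\ell$.

For $\ell<\kappa$, the first argument of the circuit $\Phi_\ell$ consists of $H$ and all cell keys and lock keys of level $\ell+1$. On address $j(u)$, the circuit outputs, for each child $v$ of $u$,

$$\mathrm{ticket}(v)\oplus\mathrm{pad}\big(\text{key of lock }\lambda_{\ell+1}(v);\,v\big).$$

The last circuit is $\Phi_\kappa(y,j(u))=\Psi(y,u)$. The number of cells in a table does not depend on its circuit. Circuit sizes therefore do not compound across levels, and all are $\mathrm{poly}(\kappa)$.

Fill the tables independently by Lemma 7, and encrypt each cell by adding a pad generated from its key. The *public string* consists of:

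- the parameter $H$;
- each lock's $\tau$ and $G$, with $G$ padded to $B\times B$;
- the encrypted tables;
- the tickets of the roots.

The encoding consists of the lock attributes and $\kappa^2$ copies of each bit of the public string. Its length and layout depend only on $\kappa$.

**Decoder:** The classifier $f$ recovers the public string and computes $O_0,\dots,O_\kappa$, giving up if any has more than $q$ members. It then follows the path to $t(s)$. At each node it uses the ticket to decrypt cells and evaluates the circuit by Lemma 7(a). It then recovers the next lock's key and unmasks the next ticket. At the leaf it returns $\Psi(y,t(s))$. If any step cannot be carried out, it returns 0.

Some public bit is lost with probability at most $n(1-1/\kappa)^{\kappa^2}\le ne^{-\kappa}$. Together with Lemmas 5 and 6, this proves (ii).

**Simulator:** Fix $H$, $y$ and a regular $s$. At a statistical cost of $2^{-\Omega(\kappa)}$, Lemma 5 lets us replace the visible values of shut locks by independent uniform bits. We may give the distinguisher the whole public string and all attributes of the other locks.

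We process levels $\ell=0,\dots,\kappa$ in order, maintaining this invariant:

> Before stage $\ell$, apart from encrypting table $\ell$, the cell keys of level $\ell$ enter the distinguisher's view only through the tickets of $U_\ell$.

The invariant holds at level 0, since $U_0$ is the set of roots. Stage $\ell$ has three steps.

1. Replace every encrypted cell not read by $U_\ell$ with a uniform string. By the invariant, its key is used nowhere else, so the security of $F$ applies.
2. Replace the plaintexts of the remaining cells with the simulation of Lemma 7(b). Regularity makes the addresses of $U_\ell$ separated. The table's internal coins are independent of its input and of the rest of the view, so the lemma applies after fixing those. The table now depends on its input only through the outputs of $\Phi_\ell$ on $U_\ell$.
3. If $\ell<\kappa$, the keys of shut locks at level $\ell+1$ now serve only to generate pads in those outputs, with a distinct tag for each child. By the security of $F$, replace the corresponding masked tickets with uniform strings.

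The tickets that survive step 3 are exactly those of $U_{\ell+1}$, so the invariant is restored.

We have made $\mathrm{poly}(\kappa)$ replacements. The final view can be sampled efficiently, and depends on $y$ only through $\Psi(y,t)$ for $t\in U_\kappa$. This proves (iii). ∎

## 5 Intractable learning

*Proof of Theorem 1.* Write $F_w(t)$ for $F_w(t,0)$, and apply Proposition 4 to

$$\Psi((w,c),t)=F_w(t)\oplus c.$$

The hidden parameter is $\theta=(H,w)$, with $w$ a uniform key. To sample from $P_\theta$, draw a uniform label $c$ and a fresh encoding $x=\mathrm{Enc}(H,p,(w,c))$.

(a) Let $\langle x,c\rangle$ be the training example, and let $\langle x',c'\rangle$ be the test example, with pattern $s$. The point $t(s)$ does not depend on the encoder's coins. By Proposition 4(ii), except with probability $2^{-\Omega(\kappa)}$,

$$f(x|_s)=F_w(t(s))\oplus c\qquad\text{and}\qquad f(x'|_s)=F_w(t(s))\oplus c'.$$

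CL then predicts $f(x'|_s)\oplus f(x|_s)\oplus c=c'$.

(b) At most $2^{n+1}$ classifiers can result from running CL on one example. Let $\delta_\theta$ be the least error among them under $P_\theta$. Part (a) gives $\mathbb E\,\delta_\theta=2^{-\Omega(\kappa)}$. Choose the one with the fewest mistakes on the $m$ incomplete examples. Multiplicative Chernoff bounds and a union bound give expected error $O(\delta_\theta+n/m)$.

(c) Consider a predictor of size $S$ using $m\le S$ examples. Let $s_0$ be the test pattern and $s_1,\dots,s_m$ the training patterns. By Proposition 4(i), except with probability $(m+1)2^{-\Omega(\kappa)}$, all these patterns are regular and

$$U(s_0)\cap U(s_i)=\emptyset\qquad(1\le i\le m).$$

For the disjointness, condition on $H$ and a regular $s_0$, and take a union bound over $i$ and the points of $U(s_0)$.

Fix $H$ and patterns with these properties. Given $w$ and the labels, the encodings are independent. Proposition 4(iii) therefore lets us replace the $m+1$ descriptions, one at a time, with simulations. The key $w$ is now used only to compute values $F_w(t)$, so we can replace $F_w$ with a random function $R$.

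The test label $c_0$ now enters the predictor's input only through the bits $R(t)\oplus c_0$ for $t\in U(s_0)$. No training example uses $R$ at these points. The input is therefore independent of $c_0$, and the error is exactly $1/2$. Undoing the replacements, the true error is at least

$$\frac12-\mathrm{poly}(S,\kappa)\Big(\alpha(\mathrm{poly}(S,\kappa))+2^{-\Omega(\kappa)}\Big).$$

Since $n=\mathrm{poly}(\kappa)$, this gives both the polynomial and the subexponential statements. ∎

**Partial completion:** For this problem, a teacher needs to fill in very little. Suppose each missing value of one training example is restored independently with probability $1/\kappa$. Every lock gains at least $\kappa^4$ visible attributes in expectation. By Hoeffding's inequality, all locks are then open except with probability $e^{-\Omega(\kappa^2)}$. The learner can follow the path to any leaf, and so can compute $F_w(t(s))$ for the test pattern. Restoring a vanishing fraction of one example thus takes the efficiently achievable error from about $1/2$ to about 0.

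## 6 Tractable learning

The converse uses posterior sampling, following Impagliazzo and Levin (1990) and Naor and Rothblum (2006). It rests on the following theorem.

**Fact (Impagliazzo and Luby, 1989)** *Suppose one-way functions do not exist. Let $g$ be a polynomial-time function of a uniform string $\omega$ of length $\mathrm{poly}(\kappa)$, and let $\eta$ be an inverse polynomial. There are randomized polynomial-size circuits $\mathrm{Inv}$ such that, for infinitely many $\kappa$, the pairs $(\omega,g(\omega))$ and $(\mathrm{Inv}(g(\omega)),g(\omega))$ are within total variation distance $\eta$.*

*Proof of Theorem 2.* Let $k$ and $b$ be polynomial bounds on the number of examples used by $A$ and on the length of $\theta$. Let $m$ be the least power of two with $m\ge8bk^2/\epsilon^2$. Write $Q_\theta$ for the law of one labeled incomplete example.

Let $g$ use its input to draw $\theta$, a uniform $i\in\{0,\dots,m-1\}$, and independent examples $Z_1,\dots,Z_i\sim Q_\theta$. Its output is $(i,Z_1,\dots,Z_i)$.

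Our predictor draws $i$ and applies $\mathrm{Inv}$, with $\eta=\epsilon/2$, to $i$ and its first $i$ training examples. The resulting string determines a parameter $\theta'$. The predictor generates $k$ complete examples from $P_{\theta'}$, restricts them to the test pattern, and runs $A$.

Consider a value of $\kappa$ for which inversion succeeds. At a cost of $\epsilon/2$, we may assume that $\theta$ and $\theta'$ are independent draws from the posterior given $Z_1,\dots,Z_i$. The chain rule for mutual information gives

$$\frac1m\sum_{i=0}^{m-1}I(\theta;Z_{i+1}\mid Z_1,\dots,Z_i)\le\frac bm.$$

Let $\bar Q$ be the posterior mean of $Q_\theta$. Pinsker's and Jensen's inequalities give $\mathbb E\,\mathrm{TV}(Q_\theta,\bar Q)\le\sqrt{b/(2m)}$, and the same holds for $\theta'$. Hence

$$\mathbb E\,\mathrm{TV}(Q_\theta,Q_{\theta'})\le\sqrt{2b/m}\le\frac{\epsilon}{2k}.$$

Let $P_\theta|_s$ be the law of $\langle x|_s,c\rangle$. The pattern is visible and has the same law under every parameter, so

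$$\mathrm{TV}(Q_\theta,Q_{\theta'})=\mathbb E_s\,\mathrm{TV}(P_\theta|_s,P_{\theta'}|_s).$$

Given $\theta$, $\theta'$ and the test pattern $s$, using $k$ synthetic examples instead of real ones changes the error of $A$ by at most $k\,\mathrm{TV}(P_\theta|_s,P_{\theta'}|_s)$. On average this is at most $\epsilon/2$, so the total increase is at most $\epsilon$. ∎

## 7 Conclusion

**Research directions:** Our local classifiers contain a cryptographic decoder. It would be valuable to know whether the same separation holds for lattices of halfspaces or parities. Our quantitative bound is $2^{n^{\gamma'}}$ for a small $\gamma'$, and we do not know whether a standard assumption gives $2^{\Omega(n)}$. Finally, Theorem 2 concerns average performance on samplable problems. We have not identified the exact assumption needed for a worst-case separation.

**Contributions:** We showed that efficient pattern-wise learning from complete examples has an average-case advantage, on some samplable problem with independent blocking, exactly when one-way functions exist. Under that assumption, the advantage persists with known blocking rates, essentially noise-free labels, and one unknown bit per pattern. Any efficient method for transferring knowledge between patterns must therefore rely on more than uninformative blocking and the ease of each local problem.
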